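# The Sample Size Needed to Estimate a Causal Order among Groups of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to find the causal order among groups of $n$ variables in a linear non-Gaussian model with dense connections and dependence within groups. For skewed disturbances and a well-conditioned covariance matrix, $n^{1-\delta}$ observations suffice, fewer than there are variables in one group. We find the optimal $\delta$ to first order as the connections become weak. If the covariance within groups is arbitrary, $(1+o(1))n$ observations suffice, and the constant $1$ cannot be improved. If non-Gaussianity is measured by cumulants of order $d\ge4$, the optimal sample size is of order $n^{d/2-1}$. All rates are attained in polynomial time.

## 1 Introduction

In many applications a causal question concerns groups of measurements, such as the voxels of several brain regions. Entner and Hoyer [1] pointed out that replacing each group by its mean can give wrong answers even with unlimited data. They extended DirectLiNGAM [2], a pairwise likelihood measure [3] and the Trace Method [4] to groups. Their algorithm finds an exogenous group, regresses it out, and repeats.

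Keeping all the variables has a cost. One experiment in [1] has three groups of 100 variables and 200 observations. After the first group is regressed out, 100 degrees of freedom remain, so least squares on the second group leaves residuals that are identically zero. With fewer observations than one group has variables, this already happens at the first step. Regularization and subsets of the variables are proposed in [1] as remedies, without guarantees. This leaves open whether the limitation belongs to the algorithm or to the problem.

We answer this question with upper bounds and matching lower bounds. The order can be found from a sample that reveals each connection matrix only on a vanishing fraction of its domain. We assume neither sparsity, nor faithfulness, nor any randomness of the parameters.

Earlier high-dimensional guarantees concern different settings. For scalar variables, the methods of [5,6] rely on small in-degrees. The finite-sample results of [7,8] order blocks of variables in cyclic models with independent scalar disturbances. The Trace Method has been analysed for sample sizes proportional to $n$, for two groups without noise and under a rotation-invariant prior [9]. We know of no earlier bounds in terms of the group size for the model of [1].

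Two ideas are borrowed for the upper bounds. Our population criterion is a tensor form of ancestor regression [10]. Replacing an inverse covariance matrix by a polynomial that can be estimated without bias is due to Kong and Valiant [11], who obtained sublinear upper and lower bounds for estimating the noise variance in a regression.

## 2 Model and Problem Statement

Group $\mathcal X_g$, $g=1,\dots,G$, consists of a random vector $x_g$ of dimension $n_g\le n$. As in [1],

$$x_j=\sum_{i\ne j}B_{ji}\,x_i+e_j,\qquad j=1,\dots,G. \tag{1}$$

The graph with an edge $i\to j$ whenever $B_{ji}\neq0$ is acyclic. The disturbances $e_j$ are centered and mutually independent, but the entries of one $e_j$ may depend on each other. The grouping is known. From $m$ independent observations of $x=(x_1,\dots,x_G)\in\mathbb R^p$ we want a causal order, that is, an order in which every edge points forward.

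Write $\Sigma=\operatorname{cov}(x)$, $\Omega_g=\operatorname{cov}(e_g)$ and $\varepsilon_g=\Omega_g^{-1/2}e_g$. Fix $d\ge3$, and let $\mathcal K$ and $\mathcal K_g$ be the $d$-th cumulant tensors of $x$ and $\varepsilon_g$. The norm $\|\cdot\|$ is the Frobenius norm. In matrix products and in $\|\cdot\|_{\rm op}$, a tensor is viewed as a matrix whose rows correspond to its first index.

We need a condition on the fluctuations of the disturbances. Put $D=\max(d,4)$.

**Definition 1.** A random vector $y$ with finite moments of order $2D$ is *$L$-regular* if every real polynomial $f$ of degree at most $D$ satisfies
$$\operatorname{Var}f(y)\le L\sum_{a=1}^D\|\mathbb E\nabla^af(y)\|^2 .$$

**Lemma 1.** *Let $L\ge1$.*

1. *If $y$ is $L$-regular and $\|A\|_{\rm op}\le1$, then $Ay$ is $L$-regular.*
2. *A concatenation of any number of independent $L$-regular vectors is $L^D$-regular.*
3. *A scalar variable is regular, with a constant depending only on $D$ and a bound on its $2D$-th moment. A vector satisfying a Poincaré inequality is regular, with a constant depending only on $D$ and the Poincaré constant.*

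All proofs are in the Appendix. Lemma 1 covers the disturbances simulated in [1], which are linear mixtures of independent sources. It also covers nonlinear dependence, such as Lipschitz images of Gaussian vectors.

**Definition 2.** The *strength* of the edge $i\to j$ is
$$\Gamma_{ji}=\|M_{ji}^T\mathcal K_j\|^2,\qquad\text{where } M_{ji}=\Omega_j^{-1/2}B_{ji}\Sigma_{ii}^{1/2}.$$

Strength is unchanged by invertible linear maps within groups. If $\varepsilon_j$ is a rotation of independent sources whose $d$-th cumulants are at least $c$ in absolute value, then $\Gamma_{ji}\ge c^2\|M_{ji}\|^2$. Here $\|M_{ji}\|^2$ is the signal-to-noise ratio of the edge summed over the whitened coordinates of $\mathcal X_j$, so its natural scale is $n$.

**Definition 3.** The class $\mathcal M=\mathcal M(n,d,G,\kappa,L,\gamma)$ consists of the models (1) in which

- the spectrum of $\Sigma$ lies in $[1/\kappa,1]$,
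- every $\varepsilon_g$ is $L$-regular, and
- every edge has strength at least $\gamma n$.

The class $\mathcal M^*$ consists of all $(A_1x_1,\dots,A_Gx_G)$ with $x$ in $\mathcal M$ and arbitrary invertible matrices $A_g$.

Thus $\mathcal M^*$ allows every positive definite covariance within a group. It only keeps the correlations between groups away from degeneracy.

Let $m(\mathcal M)$ be the smallest sample size at which some procedure returns a causal order with probability at least $3/4$ for every model in $\mathcal M$. Define $m(\mathcal M^*)$ likewise, and put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Unless stated otherwise, constants $c,C>0$ may depend on $d,G,\kappa,L,\gamma$, but not on $n$ or $m$.

**Theorem 1.** *Fix $d\ge3$, $G\ge2$, $\kappa>1$ and $L\ge L_0(d)$. For every sufficiently small fixed $\gamma>0$, the following hold for large $n$.*

**(a)** *If $d=3$, then*
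$$c\,n^{1-1/\alpha}\le m(\mathcal M)\le C\,n^{1-1/\beta},$$
*where $\alpha,\beta$ do not depend on $n$ and, as $\gamma\to0$,*
$$\alpha,\ \beta=\frac{\log(1/\gamma)}{\log(1/\rho)}+O\big(\log\log(1/\gamma)\big).$$

**(b)** *If $d=3$, then*
$$\Big(1-2\gamma\big(\tfrac{\kappa+1}{\kappa-1}\big)^2\Big)\,n\le m(\mathcal M^*)\le(1+o(1))\,n .$$

**(c)** *If $d\ge4$, then $m(\mathcal M)$ and $m(\mathcal M^*)$ both lie between $c\,n^{d/2-1}$ and $C\,n^{d/2-1}$.*

*The upper bounds hold for all $\gamma>0$ and $L\geq 1$, and are attained by polynomial-time algorithms.*

In (b) the threshold is the size of the largest group, not the total number of variables. By (c), a linear number of observations is necessary and sufficient when the method has to rely on kurtosis.

## 3 Method

We first express exogeneity through $G(G-1)$ numbers (Section 3.1). We then estimate these numbers without any regression (Section 3.2), and finally reduce $\mathcal M^*$ to $\mathcal M$ (Section 3.3).

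### 3.1 Recognizing an Exogenous Group

Let $Z=\Sigma^{-1}\mathcal K$. Let $Z_{ij}$ be the part of $Z$ whose first index lies in group $i$ and whose second index lies in group $j$. The other indices are unrestricted. Put $w_{ij}=\|Z_{ij}\|^2$.

**Lemma 2.** *Consider a model in $\mathcal M$ and let $i\ne j$. If $i$ is not an ancestor of $j$, then $w_{ij}=0$. If $i$ is a parent of $j$, then $w_{ij}\ge w_0:=\kappa^{1-d}\gamma n$.*

The first statement is the principle behind [10]. The second holds without faithfulness, because the unrestricted indices keep the contributions of different disturbances from cancelling. The same numbers $w_{ij}$ serve at every step of the ordering, so no group has to be regressed out.

### 3.2 Estimating a Causal Order

We estimate $\mathcal K$ by Good's formula [12]. For independent copies $x^{(1)},\dots,x^{(d)}$ of $x$ and $\omega=e^{2\pi \mathrm i/d}$, put
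$$\xi=\sum_{a=1}^d\omega^ax^{(a)}. \tag{2}$$

**Lemma 3.** *We have $\mathbb E\xi^{\otimes d}=d\,\mathcal K$. There is $C_0=C_0(L,d)\ge1$ such that every model in $\mathcal M$ satisfies, for all real matrices $A$ and real tensors $T$,*
$$\operatorname{Var}(x^TAx)\le C_0^2\|A\|^2,\qquad \operatorname{Var}\langle T,\operatorname{Re}\xi^{\otimes d}\rangle\le C_0^2\|T\|^2,\qquad \|\mathcal K\|_{\rm op},\ \|\mathcal K_g\|_{\rm op}\le C_0 .$$

Next we replace $\Sigma^{-1}$ by a polynomial. Let $k\ge0$ be the smallest integer with
$$\rho^{2k+2}\le\frac{\gamma}{64\,C_0^2\,G\,\kappa^{d+1}}. \tag{3}$$
With $P_{k+1}$ the Chebyshev polynomial of the first kind, define $q(\lambda)=\sum_{l=0}^kq_l\lambda^l$ by
$$1-\lambda q(\lambda)=P_{k+1}\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)\Big/P_{k+1}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
On $[1/\kappa,1]$ the numerator is at most $1$ in absolute value, and the denominator is at least $\rho^{-k-1}/2$. Hence
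$$\|q(\Sigma)-\Sigma^{-1}\|_{\rm op}\le2\kappa\rho^{k+1}. \tag{4}$$

---

**Algorithm 1** (Estimating a Causal Order without Regression)

1. Split the sample into two halves, and each half into $k+d$ batches of size $b=\lfloor m/(2k+2d)\rfloor$.
2. From $k$ batches of the first half, compute the sample second-moment matrices $\hat\Sigma_1,\dots,\hat\Sigma_k$. From the other $d$ batches, form independent copies $\xi_1,\dots,\xi_b$ of (2). Set
$$\hat{\mathcal K}=\frac1{db}\sum_{t=1}^b\operatorname{Re}\xi_t^{\otimes d},\qquad \hat Z=\sum_{l=0}^kq_l\,\hat\Sigma_l\cdots\hat\Sigma_1\hat{\mathcal K}.$$
3. Obtain $\hat Z'$ from the second half in the same way, and set $\hat w_{ij}=\langle\hat Z_{ij},\hat Z'_{ij}\rangle$.
4. While more than one group remains, append to the order a remaining group $j$ that minimizes $\max_i\hat w_{ij}$, where $i$ ranges over the other remaining groups. Then append the last group.

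---

The tensors need not be formed. Since $\hat Z$ is the real part of a sum of $b$ rank-one tensors, all $\hat w_{ij}$ can be computed from inner products in time $O(m^2p)$.

**Proposition 1.** *For every model in $\mathcal M$ and $m\ge2(k+d)$, Algorithm 1 fails with probability at most*
$$C\Big(1+\frac nm\Big)^k\,\frac{n^{d/2-1}}{m}.$$
*With $m$ further observations, the graph can be recovered with the same error bound.*

For $d=3$ the bound is small once $m\ge Cn^{1-1/(2k+2)}$. By (3), $\beta:=2k+2=\log(1/\gamma)/\log(1/\rho)+O(1)$ as $\gamma\to0$. This is the upper bound in Theorem 1(a). For $d\ge4$ the bound is small once $m\ge Cn^{d/2-1}$.

### 3.3 Handling Ill-Conditioned Groups

Slightly more than $n$ observations give a poor estimate of the covariance of a group. They are nevertheless enough to make the group well conditioned.

**Lemma 4.** *Fix $\eta>0$ and put $a=\frac12(1-(1+\eta)^{-1/2})^2$. For a model in $\mathcal M^*$, let $S_g$ be the sample second-moment matrix of group $g$ from $\lceil(1+\eta)n\rceil$ observations. With probability tending to one, uniformly over $\mathcal M^*$, all $S_g$ are invertible and the maps $x_g\mapsto(a/\kappa)^{1/2}S_g^{-1/2}x_g$ take the model into $\mathcal M(n,d,G,5\kappa^2/a,L,\gamma)$.*

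We then run Algorithm 1 on fresh, transformed observations. For $d=3$ it needs only $o(n)$ of them, and $\eta$ is arbitrary. This gives the upper bound in (b). Taking $\eta=1$ gives the remaining upper bound in (c).

## 4 Lower Bounds

It suffices to treat $G=2$, since unconnected Gaussian groups can be added. We construct two priors, one on models with the edge $1\to2$ and one on models with the edge $2\to1$. If the resulting laws of the data are at total variation distance below $1/2$, no procedure succeeds with probability $3/4$ under both.

In the first two constructions each group is rotated by an independent Haar orthogonal matrix, the same for all observations. This preserves both classes. The law of the data is then determined by the joint law of the two $m\times m$ Gram matrices $X_g^TX_g$, where $X_g$ is the $n\times m$ data matrix of group $g$. It is therefore enough to compare these.

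Throughout, $s$ denotes a variable equal to $\sqrt2$ with probability $1/3$ and to $-1/\sqrt2$ otherwise. It has mean $0$, variance $1$ and third moment $1/\sqrt2$.

### 4.1 Well-Conditioned Groups

The idea is to place the skewness at one end of a long chain of correlated variables. Whether it says anything about the causal direction depends on the group to which the other end belongs.

Fix $k\ge1$. Let $\Lambda$ be the tridiagonal matrix indexed by $0,\dots,k$ with diagonal entries $(1+1/\kappa)/2$ and off-diagonal entries $(1-1/\kappa)/4$. Its spectrum lies in $(1/\kappa,1)$. Such matrices are the classical hard instances for polynomial iterations [13].

Take two chains of coordinates, $0,\dots,k$ and $0',\dots,k'$. Coordinate $0$ belongs to group 1. All the others, including $0'$, belong to group 2. For a coordinate vector $f$, consider
$$g+\frac{s}{\sqrt{2\kappa}}\,f,\qquad g\sim N\Big(0,\ \Lambda\oplus\Lambda-\frac{ff^T}{2\kappa}\Big)\ \text{ independent of } s. \tag{5}$$
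Call this vector $Y$ if $f$ is coordinate $k$, and $Y'$ if $f$ is coordinate $k'$. Both have covariance $\Lambda\oplus\Lambda$.

The vector $Y$ follows model (1) in the direction $1\to2$, because $s$ can be absorbed into the disturbance of group 2. The vector $Y'$ follows it in the direction $2\to1$, because its first chain is Gaussian, while its second chain is independent of the first and lies inside group 2.

**Lemma 5.** *For any number of independent observations, $Y$ and $Y'$ give the same expectation to every polynomial of degree at most $2k$ in the entries of the two Gram matrices.*

The next lemma turns matching moments into indistinguishability. Its proof is a second-moment calculation with Hermite expansions, in the manner of [14]. Equality of the covariances gains an extra factor $m^{-1/2}$, which is what makes the exponent sharp.

**Lemma 6.** *Let $Y,Y'$ be centered random vectors in $\mathbb R^{r_1}\times\mathbb R^{r_2}$ with equal covariance and with square-integrable densities relative to the standard Gaussian law. Suppose the conclusion of Lemma 5 holds. Pad both groups to dimension $\nu$ with independent standard Gaussian coordinates. For $m\le c\nu$ observations, the two laws of the pair of Gram matrices are at total variation distance at most $Cm^k/\nu^{k+1/2}$. Here $c,C$ depend only on $Y,Y',k$.*

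**Proposition 2.** *If $d=3$ and $\gamma\le\rho^{2k}/(256\,k\,\kappa^5)$, then $m(\mathcal M)\ge c\,n^{1-1/(2k)}$ for large $n$.*

The largest admissible $k$ gives $\alpha:=2k=\log(1/\gamma)/\log(1/\rho)-O(\log\log(1/\gamma))$. This completes Theorem 1(a).

### 4.2 Ill-Conditioned Groups

Here the informative coordinates can be hidden in directions of very small variance. Linear lower bounds for unrestricted covariances are known for other estimation problems [11,15].

**Proposition 3.** *Let $d=3$ and $r=\lceil2\gamma n(\kappa+1)^2/(\kappa-1)^2\rceil<n$. Then $m(\mathcal M^*)>n-r$.*

### 4.3 Higher Cumulants

Dependence within a group can produce a large cumulant of order $d$ in a sample that looks Gaussian.

**Proposition 4.** *If $d\ge4$ and $\gamma\le\gamma_0(d,\kappa)$, then $m(\mathcal M)\ge c\,n^{d/2-1}$ for large $n$.*

Since $\mathcal M\subset\mathcal M^*$, this completes the proof of Theorem 1.

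The results are asymptotic in $n$, and we have not evaluated the algorithms numerically. Several cases remain open: a growing number of groups, edges of strength $o(n)$, and disturbances that are not uniformly regular, such as those with a random scale common to the whole group.

## Appendix: Proofs

### Proof of Lemma 1

Part 1 follows from the chain rule.

For part 2, we show by induction on $l$ that the constant $L^l$ works for polynomials of degree at most $l$. Let the subscript $i$ indicate that an operation is applied to block $i$ only. The Efron–Stein inequality gives
$$\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if\le L\sum_i\sum_{a\ge1}\mathbb E\|\mathbb E_i\nabla_i^af\|^2 .$$
Each entry $h$ of $\mathbb E_i\nabla_i^af$ is a polynomial of degree at most $l-1$ in the other blocks. By induction, $\mathbb Eh^2\le L^{l-1}\sum_{a'\ge0}\|\mathbb E\nabla^{a'}h\|^2$. The entries appearing on the right are entries of $\mathbb E\nabla^{a+a'}f$. Each appears at most once, because its index tuple determines $i$ and $a$.

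For part 3, let $f(y)=\sum_ac_ay^a$ with $y$ scalar. Then $\operatorname{Var}f\le C\sum_{a\ge1}c_a^2$. The map $(c_a)_{a\ge1}\mapsto(\mathbb Ef^{(a)})_{a\ge1}$ is triangular, with diagonal entries $a!$ and bounded other entries, so its inverse is bounded. In the Poincaré case, apply
$$\operatorname{Var}f\le C\,\mathbb E\|\nabla f\|^2=C\|\mathbb E\nabla f\|^2+C\sum_i\operatorname{Var}\partial_if$$
repeatedly. ∎

### Proof of Lemma 2

Write $x=H\varepsilon$, where $H=(I-B)^{-1}\Omega^{1/2}$ and $\Omega$ is block diagonal with blocks $\Omega_g$. Then $\Sigma=HH^T$ and $\Sigma^{-1}H=H^{-T}$. By independence, the cumulant tensor of $\varepsilon$ is the direct sum of the $\mathcal K_g$. With $J_g$ the inclusion of group $g$ into $\mathbb R^p$,
$$Z_{ij}=\big(I\otimes I\otimes H^{\otimes(d-2)}\big)\sum_g\Big(\big((H^{-1})_{gi}\big)^T\otimes H_{jg}\otimes J_g^{\otimes(d-2)}\Big)\mathcal K_g .$$
The block $(H^{-1})_{gi}$ vanishes unless $g$ is $i$ or a child of $i$. The block $H_{jg}$ vanishes unless $g$ is $j$ or an ancestor of $j$. This proves the first claim.

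Since $d\ge3$, the terms of the sum have disjoint supports in the third index, so they are orthogonal. For $g=j$ we have
$$\big((H^{-1})_{ji}\big)^T=-\Sigma_{ii}^{-1/2}M_{ji}^T,\qquad H_{jj}=\Omega_j^{1/2}.$$
The singular values of $\Sigma_{ii}^{-1/2}$ are at least $1$. Those of $H$ and $\Omega_j^{1/2}$ are at least $\kappa^{-1/2}$, the latter because $\Omega_j$ is a Schur complement in a principal submatrix of $\Sigma$. Hence $w_{ij}\ge\kappa^{-(d-1)}\Gamma_{ji}$. ∎

### Proof of Lemma 3

The cumulant of order $l$ of $\xi$ is $\sum_a\omega^{al}$ times that of $x$. It is therefore zero for $1\le l<d$ and equals $d\,\mathcal K$ for $l=d$. Consequently $\mathbb E\xi^{\otimes l}=0$ for $1\le l<d$, and $\mathbb E\xi^{\otimes d}=d\,\mathcal K$.

Since $\|H\|_{\rm op}\le1$, Lemma 1 shows that $x$ and $(x^{(1)},\dots,x^{(d)})$ are $L^D$-regular. The form $x^TAx$ has mean gradient zero and Hessian $A+A^T$, which gives the first bound.

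For $l\le d$, let $f$ be the real or imaginary part of $\langle T,\xi^{\otimes l}\rangle$. Its derivatives of orders $1,\dots,l-1$ have mean zero, and $\|\nabla^lf\|\le l!\,d^{l/2}\|T\|$. Thus $\operatorname{Var}f\le C\|T\|^2$ with $C=C(L,d)$, and the case $l=d$ is the second bound.

The cases $l=1$ and $l=d-1$ and the Cauchy–Schwarz inequality give
$$|\langle\mathcal K,u\otimes T\rangle|=\tfrac1d\big|\mathbb E\big[(u^T\xi)\langle T,\xi^{\otimes(d-1)}\rangle\big]\big|\le C\|u\|\,\|T\| .$$
This bounds $\|\mathcal K\|_{\rm op}$. The same argument applies to $\varepsilon_g$. ∎

### Proof of Proposition 1

*Bias.* By independence of the batches, $\bar Z:=\mathbb E\hat Z=q(\Sigma)\mathcal K$. Lemma 3 gives $\|\mathcal K\|\le C_0\sqrt{Gn}$, so (3) and (4) give $\|\bar Z-Z\|\le\sqrt{w_0}/4$. By Lemma 2, $\bar w_{ij}:=\|\bar Z_{ij}\|^2$ is at most $w_0/16$ if $i$ is not an ancestor of $j$, and at least $9w_0/16$ if $i$ is a parent of $j$.

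*Variance.* Put $\Delta_h=\hat\Sigma_h-\Sigma$. By Lemma 3, $\mathbb E\langle A,\Delta_h\rangle^2\le C_0^2\|A\|^2/b$. Applying this to each entry of $\Delta_hT$ gives
$$\mathbb E\|\hat\Sigma_hT\|^2\le(1+C_0^2p/b)\,\|T\|^2 . \tag{6}$$
For a fixed tensor $T$, telescoping gives
$$\langle T,\hat\Sigma_l\cdots\hat\Sigma_1\hat{\mathcal K}-\Sigma^l\mathcal K\rangle=\langle T_0,\hat{\mathcal K}-\mathcal K\rangle+\sum_{h=1}^l\langle T_h\mathcal K^T\Sigma^{h-1},\Delta_h\rangle,$$
where $T_h=\hat\Sigma_{h+1}\cdots\hat\Sigma_lT$. In each inner product on the right the two arguments are independent. Also $\|T_h\mathcal K^T\Sigma^{h-1}\|\le C_0\|T_h\|$. By Lemma 3 and (6), each term has second moment at most $C(1+n/m)^l\|T\|^2/m$. Summing over $h$ and $l$, the error $E=\hat Z-\bar Z$ satisfies
$$\mathbb E\langle T,E\rangle^2\le v\|T\|^2\quad\text{for all }T,\qquad v=\frac Cm\Big(1+\frac nm\Big)^k .$$
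In particular $\mathbb E\|E\|^2\le vp^d$. With $E'$ the independent error of $\hat Z'$,
$$\hat w_{ij}-\bar w_{ij}=\langle\bar Z_{ij},E_{ij}+E'_{ij}\rangle+\langle E_{ij},E'_{ij}\rangle .$$
The second moment of this difference is at most $2v\|\bar Z\|^2+v^2p^d\le C(vn+v^2n^d)$.

Put $\theta=vn^{d/2-1}$. By Chebyshev's inequality, all differences are at most $w_0/8$ in absolute value, except with probability $C(\theta+\theta^2)$. Since a probability is at most one, this can be replaced by $C\theta$.

*The order.* On the good event, suppose that the groups chosen so far include all their own ancestors. A remaining group with no remaining parent then has no remaining ancestor, so its score in step 4 is at most $3w_0/16$. Such a group exists by acyclicity. Every other remaining group has score at least $7w_0/16$. By induction the order is correct.

*The graph.* Given a correct order, let $\Sigma_{[j]}$ be the covariance of $\mathcal X_j$ and its predecessors. For a predecessor $i$, the $(j,i)$ block of $\Sigma_{[j]}^{-1}$ is $-\Omega_j^{-1}B_{ji}$. If $B_{ji}\ne0$, its squared norm is at least $\|M_{ji}\|^2\ge\gamma n/C_0^2$. By (3) and (4), replacing the inverse by $q(\Sigma_{[j]})$ changes its norm by at most $\sqrt{\gamma n}/(4C_0)$. Run steps 1–3 on fresh observations of these groups, with $\mathcal K$ and $\hat{\mathcal K}$ both replaced by the identity matrix. The variance bound above still holds, so thresholding at $\gamma n/(4C_0^2)$ finds the edges. ∎

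### Proof of Lemma 4

We use two published results. Let $y\in\mathbb R^n$ be centered with identity covariance, and let $W$ be the sample second-moment matrix of $m$ copies, where $n/m\to\tau\in(0,1)$.

- Suppose $\operatorname{Var}(y^TAy)=o(n^2)$ for matrices $A$ of bounded operator norm. Then the spectral distribution of $W$ converges to the Marchenko–Pastur law, whose support has edges $(1\pm\sqrt\tau)^2$ [16].
- Suppose there are functions $f_1(r),f_2(r)\to0$, with $f_1\le1$, such that $\Pr(\|Py\|^2-r\ge t)\le f_2(r)\,r/t^2$ for every orthogonal projection $P$ of rank $r\ge1$ and every $t\ge f_1(r)r$. Then $\liminf\mathbb E\lambda_{\min}(W)\ge(1-\sqrt\tau)^2$ and $\limsup\mathbb E\lambda_{\max}(W)\le(1+\sqrt\tau)^2$ [17, Theorems 1.5 and 1.7].

Both hypotheses hold if $y$ is regular with a constant independent of $n$. The first follows as in Lemma 3. For the second, put $h=\|Py\|^2-r$, so that $\mathbb Eh^2\le Cr$. The mean derivatives of $h^2$ of orders $1,2,3,4$ have norms at most $4(\mathbb Eh^2)^{1/2}$, $8\sqrt r$, $0$ and $24r$. Hence $\mathbb Eh^4\le Cr^2$, and Markov's inequality allows $f_1=r^{-1/4}$ and $f_2=Cr^{-1/2}$.

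The limiting law shows that $(\lambda_{\min}-(1-\sqrt\tau)^2)_+$ and $((1+\sqrt\tau)^2-\lambda_{\max})_+$ tend to zero in probability. They also tend to zero in mean, because $\lambda_{\min}\le\operatorname{tr}W/n$, which is bounded in $L^2$. Together with the bounds on the expectations, this shows that both extreme eigenvalues converge in probability to the edges. For $\tau=1/(1+\eta)$, the spectrum of $W$ therefore lies in $[a,5]$ with probability tending to one. The convergence is uniform, since it holds along every sequence of laws.

Now write $x_g=A_gx_g^0$, where $x^0$ is in $\mathcal M$ and has covariance $\Sigma^0$. Apply the above to the whitened version of $x_g^0$, padded to dimension $n$ with Gaussian coordinates. This vector is regular by Lemma 1. It follows that the sample second-moment matrix $S_g^0$ of $x_g^0$ has spectrum in $[a/\kappa,5]$.

The matrix $F_g=S_g^{-1/2}A_g$ satisfies $F_g^TF_g=(S_g^0)^{-1}$. With $F=\operatorname{diag}(F_g)$, the matrix $(a/\kappa)F\Sigma^0F^T$ thus has spectrum in $[a/(5\kappa^2),1]$. Maps within groups change the $\varepsilon_g$ only by orthogonal transformations, so regularity and strengths are preserved. ∎

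### Proof of Lemma 5

Consider a product of at most $2k$ Gram entries. Each entry is a sum, over the coordinates $v$ of one group, of products $Y_{t,v}Y_{t',v}$, where $t,t'$ index observations. Draw it as an edge with two ends and a label $v$.

By the moment–cumulant formula, the expectation is a sum over partitions of the ends into nodes and over labellings, of the product of the joint cumulants at the nodes. A node of degree one, or one that mixes different observations, contributes zero for both $Y$ and $Y'$. For a fixed partition, the sum over labellings factorizes over the connected components of the resulting multigraph.

A component in which all nodes have degree two involves only the covariance. It has the same value for $Y$ and $Y'$.

Now take a component containing a node of degree at least three, and a labelling with nonzero contribution. At such a node all labels equal the skewed coordinate, which is $k$ for $Y$ and $k'$ for $Y'$. At a node of degree two the labels are equal or adjacent in a chain. Every edge lies on a trail that begins and ends at nodes of degree at least three and otherwise passes through nodes of degree two. If the label $0$ or $0'$ occurred, this trail would have at least $2k+1$ edges, which is impossible.

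So only the labels $1,\dots,k$ occur for $Y$, and only $1',\dots,k'$ for $Y'$. All of these belong to group 2, and $v\mapsto v'$ is a value-preserving bijection between the labellings. ∎

### Proof of Lemma 6

Rotate both padded groups at random. Let $R^1,R^2$ be the densities of the $m$ observations under $Y$ and $Y'$, relative to the standard Gaussian law. Norms and inner products of densities are taken in $L^2$ of that law. The total variation distance is at most $\frac12\|R^1-R^2\|$.

Let $R^a_u$ be the Hermite component of degree $u$ of $R^a$. It is a polynomial invariant under $O(\nu)\times O(\nu)$, so it vanishes for odd $u$. For even $u$, the first fundamental theorem of invariant theory [18] shows that it is a polynomial of degree at most $u/2$ in the Gram entries.

Padding adds the same independent Wishart matrices under both hypotheses, so Gram moments of degree at most $2k$ still agree. For $u\le4k$ we therefore have $\|R_u^1-R_u^2\|^2=\langle R^1-R^2,R^1_u-R^2_u\rangle=0$. Only even degrees $u\ge4k+2$ remain.

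Let $h_j^1,h_j^2$ be the normalized Hermite coefficient tensors of the densities of $Y$ and $Y'$. Then $h_0^a=1$, $h_1^a=0$ and $h_2^1=h_2^2$. Moreover,
$$Q:=\sum_{j\ge2}\max_a\|h_j^a\|^2<\infty.$$
Let $U,U'$ be two independent copies of the random isometric embedding of $\mathbb R^{r_1}\times\mathbb R^{r_2}$ into $\mathbb R^\nu\times\mathbb R^\nu$. Put $\Theta=U^TU'$ and $\vartheta=\|\Theta\|_{\rm op}\le1$. Mehler's formula gives
$$\langle R_u^a,R_u^{a'}\rangle=\mathbb E\sum_{j_1+\dots+j_m=u}\ \prod_{t=1}^m\langle h^a_{j_t},\Theta^{\otimes j_t}h^{a'}_{j_t}\rangle . \tag{7}$$

Insert (7) into the four terms of $\|R_u^1-R_u^2\|^2$. Tuples containing a $1$ vanish, and tuples with all entries in $\{0,2\}$ cancel. Any other tuple with $r$ nonzero entries has $u\ge2r+1$, and hence $u\ge2r+2$ because $u$ is even. Therefore
$$\|R^1-R^2\|^2\le4\sum_{r=1}^m\binom mrQ^r\;\mathbb E\,\vartheta^{2\max(r+1,\,2k+1)} .$$

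The entries of $\Theta$ are zeros or entries of Haar orthogonal matrices, whose $2l$-th moments are at most $(2l/\nu)^l$. Bounding $\vartheta$ by $\|\Theta\|$ and using Minkowski's inequality gives $\mathbb E\vartheta^{2l}\le(Cl/\nu)^l$.

The terms with $r\le2k$ thus sum to at most $Cm^{2k}/\nu^{2k+1}$. Since $\binom mr\le(em/r)^r$, a term with $r>2k$ is at most $C(r+1)\nu^{-1}(Cm/\nu)^r$. For $m\le c\nu$ these terms also sum to at most $Cm^{2k}/\nu^{2k+1}$. ∎

### Proof of Proposition 2

Let $N=\lfloor n/(4k+4)\rfloor$. The *mirror* of a vector is obtained by exchanging its two groups. The first model consists of $N$ copies of $Y$ and $N$ mirrored copies of $Y'$. The second consists of $N$ copies of $Y'$ and $N$ mirrored copies of $Y$. All copies are independent. Pad each group to dimension $n$ with standard Gaussian coordinates, of which there are at least $n/2$, and rotate the groups at random.

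*Membership in $\mathcal M$.* The first model has direction $1\to2$, and the second is its mirror image. The spectrum of $\Sigma$ lies in $[1/\kappa,1]$. Each $\varepsilon_g$ is the image, under a matrix of norm one, of independent standard Gaussians and copies of $s$. It is therefore $L_0$-regular.

In the first model, the third cumulant of $e_2$ is $\sigma\sum_{t=1}^Nf_t^{\otimes3}$, where $\sigma^2=1/(16\kappa^3)$ and the $f_t$ are the skewed coordinates of the copies of $Y$. Using $\Omega_2\preceq I$, $\Sigma_{11}\succeq I/\kappa$ and $(\Sigma^{-1})_{12}=-B_{21}^T\Omega_2^{-1}$, we obtain
$$\Gamma_{21}\ge\frac{\sigma^2}{\kappa}\sum_t\|B_{21}^T\Omega_2^{-1}f_t\|^2=\frac{N}{16\kappa^4}\,\big((\Lambda^{-1})_{0k}\big)^2 .$$

Put $\lambda_\pm=(1\pm\kappa^{-1/2})^2/4$. The recurrence for tridiagonal determinants gives
$$\det\Lambda=\frac{\lambda_+^{k+2}-\lambda_-^{k+2}}{\lambda_+-\lambda_-}\le\sqrt\kappa\,\lambda_+^k .$$
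The off-diagonal entries of $\Lambda$ equal $\rho\lambda_+$, so $|(\Lambda^{-1})_{0k}|=(\rho\lambda_+)^k/\det\Lambda\ge\rho^k/\sqrt\kappa$. For large $n$ we have $N\ge n/(16k)$, and hence $\Gamma_{21}\ge\gamma n$.

*Indistinguishability.* The Gaussian part of (5) has covariance strictly between $0$ and $I$, and $s$ is bounded. So $Y$ and $Y'$ have bounded densities relative to the standard Gaussian law, and Lemma 6 applies.

The pair of Gram matrices is a sum of independent contributions from the copies and the padding. Pass from the first model to the second by exchanging one copy at a time. At each exchange, apply Lemma 6 with $\nu=\lfloor n/2\rfloor$ to that copy and part of the padding. Adding the other independent contributions cannot increase the distance. After $2N$ exchanges the total distance is at most $Cm^k/n^{k-1/2}$, which is below $1/2$ for $m\le cn^{1-1/(2k)}$. ∎

### Proof of Proposition 3

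Put $\zeta=(\kappa-1)/(\kappa+1)$. Let $u,u'\in\mathbb R^r$ consist of independent copies of $s$. Place $u/\sqrt{1+\zeta}$ in group 1 and $(\zeta u+\sqrt{1-\zeta^2}\,u')/\sqrt{1+\zeta}$ in group 2. Add $n-r$ standard Gaussian coordinates to each group.

The eigenvalues of $\Sigma$ are $1$ and $1/\kappa$, and $\Gamma_{21}\ge r\zeta^2/2\ge\gamma n$. So this model is in $\mathcal M$. Now multiply the $r$ special coordinates of each group by $t>0$ and rotate both groups at random. The resulting models are in $\mathcal M^*$.

The Gram matrices are $W_g+t^2V_g$. Here $W_1,W_2$ are independent Wishart matrices with $n-r$ degrees of freedom, and $(V_1,V_2)$ is independent of them and does not depend on $t$. If $m\le n-r$, the $W_g$ have densities on the space of symmetric $m\times m$ matrices. By continuity of translation in $L^1$ and dominated convergence, the law of the Gram matrices tends to that of $(W_1,W_2)$ in total variation as $t\to0$. The same holds for the mirrored model. ∎

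### Proof of Proposition 4

Let $\nu=\lfloor n/d\rfloor$, $l=d-1$ and $0<\eta\le1/2$. For $u\in\mathbb R^\nu$ put $\varphi(u)=u/\max(\|u\|,\sqrt\nu/2)$. This map is odd, has norm at most $1$, and is $(2/\sqrt\nu)$-Lipschitz.

Let $T$ be a tensor of order $d$ on $\mathbb R^\nu$ with independent standard Gaussian entries. For independent standard Gaussian vectors $u_1,\dots,u_l,g\in\mathbb R^\nu$, define
$$y=g+\eta\,T\big(\varphi(u_1)\otimes\cdots\otimes\varphi(u_l)\big),\qquad e=(u_1,\dots,u_l,y).$$
Pad $e$ to dimension $n$ with standard Gaussian coordinates. Let $\Lambda_0$ be the diagonal matrix equal to $1+\eta^2$ on the coordinates of $y$ and to $1$ elsewhere. The model is
$$x_1\sim N(0,\Lambda_0),\qquad x_2=\eta\,x_1+\sqrt{1-\eta^2}\;e,$$
with $x_1$ independent of $e$.

*Membership in $\mathcal M$.* With probability tending to one, $T$ has three properties:

- $\|T\|^2\ge\nu^d/2$;
- $\|T\|_{\rm op}\le3\nu^{l/2}$;
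- $|\langle T,z_1\otimes\cdots\otimes z_d\rangle|\le C_d\sqrt\nu$ for all unit vectors $z_a$.

These follow from the law of large numbers, the standard bound for Gaussian matrices, and a net argument. Fix such a $T$.

By the third property, $e$ is the image of a standard Gaussian vector under a map whose Lipschitz constant depends only on $d$. The vector $y$ is uncorrelated with each $u_a$, and the second property gives $I\preceq\operatorname{cov}(e)\preceq(1+9\eta^2)I$. The Gaussian Poincaré inequality and Lemma 1 show that $\varepsilon_2$ is $L_0(d)$-regular. For $\eta$ small in terms of $\kappa$, a fixed rescaling of $x$ puts the spectrum of $\Sigma$ in $[1/\kappa,1]$.

We have $\mathbb E[u_1\varphi(u_1)^T]=\tau I$ with $\tau\ge1/(4\sqrt\nu)$ for large $\nu$. Every proper nonempty subfamily of $(y,u_1,\dots,u_l)$ has zero multilinear moment. The joint cumulant of the whole family therefore equals its moment, which is $\eta\tau^lT$. Its squared norm is at least $c\eta^2\nu$. The singular values of $M_{21}$ and of $\operatorname{cov}(e)^{-1/2}$ are bounded below in terms of $\eta$, so $\Gamma_{21}\ge\gamma_0(d,\kappa)\,n$.

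*Indistinguishability.* First average over $T$ without restriction. Given the $m$ observations of $u_1,\dots,u_l$, the $\nu$ rows of the data matrix of $y$ are independent with law $N(0,I+\eta^2\Phi)$, where
$$\Phi_{tt'}=\prod_{a=1}^l\langle\varphi(u_{a,t}),\varphi(u_{a,t'})\rangle .$$
The matrix $\Phi$ is positive semidefinite. For $t\neq t'$ we have $\mathbb E\Phi_{tt'}^2\le\nu^{-l}$. Also $\Phi_{tt}\in[0,1]$, and $\Phi_{tt}=1$ except with probability at most $l\exp(-c\nu)$.

Since $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$, the Kullback–Leibler divergence of the sample of $e$ from a sample of $N(0,\Lambda_0)$ is at most
$$\nu\,\mathbb E\|\Phi-I\|^2\le m^2\nu^{2-d}+ml\nu\exp(-c\nu).$$
For $m\le cn^{d/2-1}$, Pinsker's inequality makes the total variation distance less than $1/8$. Conditioning $T$ on the three properties changes it by $o(1)$.

If $e$ had law $N(0,\Lambda_0)$, the law of $(x_1,x_2)$ would be unchanged by exchanging the groups. Our prior and its mirror image therefore give data laws at distance at most $1/4+o(1)$. ∎

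## References

1. Entner, D., Hoyer, P.O.: Estimating a causal order among groups of variables in linear models. arXiv:1207.1977 (2012)
2. Shimizu, S., et al.: DirectLiNGAM: a direct method for learning a linear non-Gaussian structural equation model. JMLR 12 (2011)
3. Hyvärinen, A.: Pairwise measures of causal direction in linear non-Gaussian acyclic models. ACML (2010)
4. Janzing, D., Hoyer, P.O., Schölkopf, B.: Telling cause from effect based on high-dimensional observations. ICML (2010)
5. Wang, Y.S., Drton, M.: High-dimensional causal discovery under non-Gaussianity. Biometrika 107 (2020)
6. Oh, S., Han, S., Park, G.: Optimal estimation of linear non-Gaussian structure equation models. AISTATS (2025)
7. Madaleno, F., Pereira, F.C., Markham, A.: Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163 (2026)
8. Oh, S., Han, S., Park, G.: The statistical cost of causal discovery with feedback. arXiv:2609.34050 (2026)
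9. Zscheischler, J., Janzing, D., Zhang, K.: Testing whether linear equations are causal: a free probability theory approach. UAI (2011)
10. Schultheiss, C., Bühlmann, P.: Ancestor regression in linear structural equation models. Biometrika 110 (2023)
11. Kong, W., Valiant, G.: Estimating learnability in the sublinear data regime. NeurIPS (2018)
12. Good, I.J.: A new formula for cumulants. Math. Proc. Cambridge Philos. Soc. 78 (1975)
13. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
14. Diakonikolas, I., Kane, D.M., Stewart, A.: Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS (2017)
15. Eldan, R.: An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669 (2011)
16. Bai, Z., Zhou, W.: Large sample covariance matrices without independence structures in columns. Statistica Sinica 18 (2008)
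17. Chafaï, D., Tikhomirov, K.: On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Related Fields 170 (2018); arXiv:1509.02231
18. Weyl, H.: The Classical Groups. Princeton University Press (1939)
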